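\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\hW}{\widehat W}
\newcommand{\hX}{\widehat X}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hZ}{\widehat Z}
\newcommand{\convdist}{\stackrel{\mathrm d}{\longrightarrow}}

\begin{document}

\title{Pathwise Near-Optimality of the Gittins Policy in Discrete Time,\\
with Heavy Traffic Limits Given by\\ Reflecting Coupled Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
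\maketitle

\begin{abstract}
Shortest remaining processing time (SRPT) scheduling minimizes the length of a single server queue at every instant, whatever the arrivals. We prove an approximate version of this property for the Gittins policy, which replaces SRPT when job sizes are unknown or partly known. Consider a discrete time preemptive queue with $k$ servers and arbitrary exogenous arrivals, in which jobs evolve under service as independent Markov chains with finite mean completion times. Let $Q_t$ be the queue length under any nonanticipating policy, even one that knows all arrivals in advance. With probability at least $1-\delta$, the Gittins queue length is at most $Q_t+7\sqrt{\ell Q_t}+9\ell(k+\ell)$ for all $t\le T$, where $\ell=\log(4kT/\delta)$. The bound does not depend on the arrivals or the job distributions.

We then find the heavy traffic limit of the Gittins queue length process. For this we assume independent and identically distributed jobs with finite variance, a regularity condition on the tail of their ranks, and arrivals that satisfy a functional central limit theorem and a moment bound. The limit is the functional of reflecting coupled Brownian motions known from SRPT. For one server and stationary arrivals, we prove that the stationary queue length and its mean converge, and we compute the limiting Laplace transform. As an application to regularly varying sizes, we show that replacing exact sizes by estimates with independent multiplicative errors asymptotically multiplies the whole queue length path by an explicit constant.
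\end{abstract}

\noindent{\bf Keywords:} Gittins Policy, Pathwise Optimality, Coupled Brownian Motions, Shortest Remaining Processing Time, Heavy Traffic, Interchange of Limits.

\section{Introduction}\label{sec:intro}

Fix $\sigma>0$, a standard Brownian motion $B$ and a nonincreasing function $\mu:(0,\infty)\to(0,\infty]$. For $t\ge0$ and $a>0$, set
\begin{equation}\label{def:RCBM}
\tW_t(a):=\sup_{0\le s\le t}\big(\sigma(B_t-B_s)-\mu(a)(t-s)\big),
\qquad
\tZ_t:=\int_0^\infty\frac{\tW_t(a)}{a^2}\,da,
\end{equation}
and also
\begin{equation}\label{def:Zstar}
M_*(a):=\sup_{t\ge0}\big(\sigma B_t-\mu(a)t\big),
\qquad
\tZ_*:=\int_0^\infty\frac{M_*(a)}{a^2}\,da.
\end{equation}
Both suprema are taken to be zero when $\mu(a)=\infty$. Jin, Pena and Puha \cite{JPP} call the field $\tW$ \emph{reflecting coupled Brownian motions} (RCBM). They show that $M_*(\cdot)$ and $\tZ_*$ describe its stationary behavior.

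The interest of these objects comes from the shortest remaining processing time (SRPT) queue. Building on \cite{GKP,Puha}, Banerjee, Budhiraja and Puha \cite{BBP} proved that $\tZ$, with $\mu(a)=\kappa+\lambda a^{-p}$, is the heavy traffic limit of the SRPT queue length when job sizes have a regularly varying tail of index $-p-1<-2$. Light tails are treated in \cite{Puha,JiPuha}. By a theorem of Schrage \cite{Schrage}, SRPT minimizes the number of jobs at every time and for every arrival sequence. So $\tZ$ is the smallest queue that a single server can achieve when all sizes are known.

Often the sizes are not known. A scheduler may have only a distribution, an estimate, or signals that appear as a job is processed. The counterpart of SRPT is then the Gittins policy, which minimizes the stationary mean queue length in the M/G/1 queue \cite{GGW,SH}. Scully, Grosof and Harchol-Balter \cite{SGH20} bounded its loss in stationary mean for the M/G/$k$ queue. Hong and Scully \cite{HS} extended that bound to renewal arrivals with bounded mean residual interarrival times. Growth rates for the mean in heavy traffic are studied in \cite{SGH21}. All of these results concern expectations. Stronger forms of optimality are available in special cases, such as sizes with decreasing hazard rate \cite{RS} or finitely many job classes in heavy traffic \cite{VM}. We know of no analogue of Schrage's theorem, or of the limit theorem in \cite{BBP}, for general job information.

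This paper provides both for queues in discrete time. Our main result, Theorem \ref{thm:path}, compares the Gittins policy with any other policy run on the same jobs. With high probability, and at all times up to $T$ at once, the Gittins queue exceeds the other queue by at most its square root, up to logarithmic factors and terms. The arrivals are arbitrary, provided that they do not depend on information about the jobs that has yet to be revealed. In particular, they need not be stationary, independent or subcritical. Jobs may have different distributions, and there may be several servers. For one server, Theorem \ref{thm:mean} bounds the loss in expectation at time $t$ by $1+\log t$, and this order is sharp. Under the assumptions of \cite{HS}, the single server bound on the stationary mean given there is smaller. The point here is that no such assumptions are needed, and that the comparison holds along paths.

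The same proof shows that the Gittins queue length is close to a prelimit version of \eqref{def:RCBM}. From this we deduce in Theorem \ref{thm:limit} that its heavy traffic limit is $\tZ$. This requires independent and identically distributed (i.i.d.) jobs, the heavy traffic and moment conditions (A1) and (A2), and the tail condition (A3) of Section \ref{sec:limit}. The scheduler's information affects the limit only through the exponent $p$ and a normalizing sequence. For one server and stationary arrivals, Theorem \ref{thm:stat} shows that the heavy traffic and stationary limits commute, and gives the law of $\tZ_*$. For SRPT, both questions are raised in \cite{JPP}. Finally, Theorem \ref{thm:price} expresses the cost of incomplete information, for regularly varying sizes, through an optimal stopping problem for one job.

Our starting point is an identity of \cite{SGH20}, now known as WINE, whose SRPT case also appears in \cite{BBP}. It writes the number of jobs as the conditional expectation of an integral of workloads. We also use a workload comparison from the analysis of multiserver SRPT \cite{LR,GSH}. Two further estimates make the argument pathwise and free of distributional assumptions. First, the contribution of each job to the integral has moments no larger than those of a unit exponential variable, so the identity holds with concentration. Second, serving a job of large rank can create only a small expected contribution to the integral at large levels.

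Section \ref{sec:model} defines the model and Section \ref{sec:main} states the main results. Section \ref{sec:app} applies them to unknown and estimated sizes. The proofs are in Section \ref{sec:proofs}.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. For a random variable, $\|\cdot\|_m$ is the $L^m$ norm. For a function $f$ on $[0,\infty)$, we let $|f|_T=\sup_{t\le T}|f(t)|$. If $f(0)=0$, its Skorokhod reflection is $\Psi[f](t)=\sup_{s\le t}(f(t)-f(s))$, and $|\Psi[f]-\Psi[g]|_T\le2|f-g|_T$. Convergence in distribution is denoted by $\convdist$. For processes it refers to the Skorokhod $J_1$ topology, and all limit processes are continuous. Standard facts about regular variation are taken from \cite{BGT}.

\section{The Gittins Policy and Coupled Workloads}\label{sec:model}

\subsection{Jobs}

Let $\cY$ be a standard Borel space, and let $(Y_j,j\ge0)$ be a Markov chain on $\cY\cup\{\dagger\}$ with $\dagger$ absorbing. The state $Y_j$ is what the scheduler knows about a job that has received $j$ units of service. The \emph{size} of the job is $S:=\min\{j:Y_j=\dagger\}$. We assume throughout that $\E_x[S]<\infty$ for every $x\in\cY$. The state may contain a job label and all past observations of the job, so the Markov property is no restriction. The \emph{rank} of $x\in\cY$, which is the reciprocal of its Gittins index, is
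\begin{equation}\label{def:rank}
R(x):=\inf_{1\le\tau\le S}\frac{\E_x[\tau]}{\P_x(\tau=S)},
\end{equation}
where $\tau$ ranges over stopping times of the chain. Note that $1\le R(x)\le\E_x[S]$.

If sizes are known, the state is the remaining size and $R(x)=x$. If only their distribution is known, the state is the attained service.

\subsection{Policies}

There are $k\in\N$ servers, and time consists of slots $t=1,2,\dots$. The system starts empty, and finitely many jobs arrive at the start of each slot. Jobs are numbered in order of arrival, and $Y^i$ is the chain of job $i$. Let $\cG_0$ be a $\sigma$-field that determines all arrival times and all initial states $Y_0^i\in\cY$. We assume that, given $\cG_0$, the $Y^i$ are independent copies of the chain started from these states. Nothing else is assumed about the arrivals.

In each slot, a \emph{policy} $\pi$ selects at most $k$ of the jobs present. Each selected job makes one transition, and it leaves if it reaches $\dagger$. The selection in slot $t+1$ must be measurable with respect to the $\sigma$-field $\cG_t^\pi$ generated by $\cG_0$ and the transitions made in slots $1,\dots,t$. Thus a policy may idle, may use extra randomness included in $\cG_0$, and may know all future arrivals. Let $Q_t^\pi$ be the number of jobs present at the end of slot $t$. All policies act on the same chains $Y^i$.

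The \emph{Gittins policy} $G$ serves the $k$ jobs of smallest rank, or all jobs if there are fewer than $k$. Ties are broken by order of arrival. It uses no information about future arrivals. When sizes are known, it is SRPT.

\subsection{Coupled Workloads}

For $a\in(0,\infty]$, let
\begin{equation}\label{def:tau}
\tau_a:=\min\{j\ge0:\ Y_j=\dagger\ \text{ or }\ R(Y_j)>a\}.
\end{equation}
Then $\tau_a$ is nondecreasing and right continuous in $a$. It vanishes for $a<1$, and $\tau_\infty=S$. Write $\tau_a^i$ and $S^i$ for these quantities computed from $Y^i$. Let $A_t(a)$ be the sum of $\tau_a^i$ over the jobs that arrive in slot $t$. Define $W_0(a)=0$ and
\begin{equation}\label{def:W}
W_t(a):=\big(W_{t-1}(a)+A_t(a)-k\big)^+=\max_{0\le s\le t}\sum_{s<u\le t}\big(A_u(a)-k\big).
\end{equation}
Finally, set
\begin{equation}\label{def:Z}
Z_t:=\int_0^\infty\frac{W_t(a)}{a^2}\,da
\qquad\text{and}\qquad
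V_t:=W_t(\infty).
\end{equation}
These processes do not depend on the policy. When $k=1$, $V_t$ is the workload under any nonidling policy.

\section{Main Results}\label{sec:main}

\subsection{Pathwise Near-Optimality}

\begin{thm}\label{thm:path}
Let $T\in\N$, $\delta\in(0,1)$ and $\ell=\log(4kT/\delta)$.
\begin{itemize}
\item[(i)] For every policy $\pi$, with probability at least $1-\delta$,
\[
Q_t^G\le Q_t^\pi+7\sqrt{\ell\,Q_t^\pi}+9\ell(k+\ell)\qquad\text{for all }t\le T.
\]
\item[(ii)] With probability at least $1-\delta$,
\[
|Q_t^G-Z_t|\le2\sqrt{\ell\,Q_t^G}+3\ell(k+\ell)\qquad\text{for all }t\le T.
\]
\end{itemize}
\end{thm}

In expectation the square root term disappears. For one server we have the following bound.

\begin{thm}\label{thm:mean}
Suppose that $k=1$. For every policy $\pi$ and every $t\in\N$,
\[
\E[Q_t^G]\le\E[Q_t^\pi]+1+\log^+\big(t\wedge\E[V_t]\big).
\]
\end{thm}

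\begin{rem}\label{rem:sharp}
A square root term and a logarithmic term are both needed, already for $k=1$.

For the first, let $2T$ jobs with unknown geometric sizes of mean $2$ arrive in slot $1$. Let $\pi$ serve them in reverse order. Up to time $T$, the policies $G$ and $\pi$ serve disjoint sets of jobs. So their numbers of completions are independent binomial variables with parameters $T$ and $1/2$. Hence $Q_T^G-Q_T^\pi\ge\sqrt{2T}\ge\sqrt{Q_T^\pi}$ with probability bounded away from zero as $T\to\infty$.

For the second, let $T=2^m-1$, and let a job of known size $2^m$ arrive in slot $1$. For $j=1,\dots,m$, let a further job arrive in slot $2^m-2^j+1$. Its size is unknown, and equals $2^{j-1}$ with probability $1/3$ and $2^{j+1}$ otherwise. Its rank is $3\cdot2^{j-1}>2^j$. Thus $G$ serves only the job of known size, and $Q_T^G=m+1$. If $\pi$ gives the $j$th further job the $2^{j-1}$ slots starting from its arrival, then $\E[Q_T^\pi]=1+2m/3$. The gap is $\frac13\log_2(T+1)$, so Theorem \ref{thm:mean} is sharp up to a constant factor. We do not claim that the powers of $\ell$ in Theorem \ref{thm:path} are optimal.
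\end{rem}

We say that the \emph{jobs are i.i.d.}\ if their initial states are i.i.d.\ and independent of the arrival times. In that case $S$ and $\tau_a$ refer to a generic job. Let $N_t$ be the number of arrivals in slots $1,\dots,t$. The next result gives asymptotic pathwise optimality whenever the workload is of at least diffusive order. It requires no tail regularity.

\begin{cor}\label{cor:ratio}
Consider systems indexed by $T\to\infty$, with fixed $k$ and i.i.d.\ jobs of a fixed law. Suppose that $\E[S^q]<\infty$ for some $q>2$ and that $\E[N_T]=O(T)$. Then, for any policies $\pi$ and any $\eta>0$, with probability tending to one,
\[
Q_t^G\le(1+\eta)Q_t^\pi\qquad\text{for all }t\le T\text{ such that }V_t\ge\eta\sqrt T.
\]
\end{cor}

Theorems \ref{thm:path} and \ref{thm:mean} and Corollary \ref{cor:ratio} are proved in Section \ref{sec:pf-path}.

\subsection{Convergence to Reflecting Coupled Brownian Motions}\label{sec:limit}

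Consider systems indexed by $r\to\infty$, with fixed $k$ and i.i.d.\ jobs of a fixed law such that $\E[S^2]<\infty$. We usually suppress $r$ in unscaled quantities. The conditions on the arrivals are as follows.
\begin{itemize}
\item[(A1)] There are constants $\lambda_r$ such that $r(k-\lambda_r\E[S])\to\kappa\in(0,\infty)$. The processes $r^{-1}(N_{\lfloor r^2t\rfloor}-\lambda_rr^2t)$ converge in distribution to a driftless Brownian motion with variance parameter $\sigma_A^2\ge0$. With $\lambda:=k/\E[S]$, we have $\sigma^2:=\sigma_A^2(\E[S])^2+\lambda\operatorname{Var}(S)>0$.
\item[(A2)] For each $m\in\N$ there is $C_m<\infty$ such that, for all $r$ and all integers $0\le s<t$,
\[
\big\|\big(N_t-N_s-\lambda_r(t-s)\big)^+\big\|_m\le C_m\sqrt{t-s}.
\]
\end{itemize}
For example, (A2) holds for renewal arrivals, rounded up to the next slot, with interarrival times $u_i/\lambda_r$, where the $u_i$ have a fixed law with mean one and finite variance. This follows from the bound $\P(u_1+\dots+u_n\le n-y)\le\exp(-y^2/(2n\E[u_1^2]))$ for nonnegative variables and $y\ge0$.

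The scheduler's information enters through
\begin{equation}\label{def:eps}
\eps(a):=\E[S-\tau_a]
\qquad\text{and}\qquad
c_r:=\inf\{a\ge1:\eps(a)\le1/r\}.
\end{equation}
Thus $\eps(a)$ is the mean work left in a job when its rank first exceeds $a$. For SRPT, $\eps(a)=\E[S;S>a]$, and $c_r$ is the scaling factor used in \cite{Puha,BBP}. Our tail condition is the following.
\begin{itemize}
\item[(A3)] Either $\eps$ is positive and, for some $p\in(1,\infty]$, $\lim_{a\to\infty}\eps(ya)/\eps(a)=y^{-p}$ for all $y>1$; or $\eps(a)=0$ for large $a$, in which case we set $p=\infty$.
\end{itemize}
Here $y^{-\infty}$ means $0$ for $y\ge1$ and $\infty$ for $y<1$. From now on, \eqref{def:RCBM} and \eqref{def:Zstar} are used with
\[
\mu(a)=\kappa+\lambda a^{-p}.
\]
When $p=\infty$, $\tZ$ is a reflecting Brownian motion with drift $-\kappa$. Define
\[
\hQ_t^r:=\frac{c_r}{r}\,Q^G_{\lfloor r^2t\rfloor},
\qquad
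\hX_t^r:=\frac1r\sum_{1\le u\le r^2t}\big(A_u(\infty)-k\big),
\qquad
X_t:=\sigma B_t-\kappa t.
\]
Let $\hQ_t^r(y)$ be defined like $\hQ_t^r$, but counting only the jobs whose rank will stay at most $c_ry$ from the current time until they leave. For SRPT, these are the jobs of remaining size at most $c_ry$.

\begin{thm}\label{thm:limit}
Suppose that (A1)--(A3) hold, and let $r\to\infty$.
\begin{itemize}
\item[(i)] $(\hX^r,\hQ^r)\convdist(X,\tZ)$.
\item[(ii)] For any policies $\pi_r$ and any $T>0$,
\[
\frac{c_r}{r}\max_{t\le r^2T}\big(Q_t^G-Q_t^{\pi_r}\big)^+\to0\quad\text{in probability}.
\]
\item[(iii)] If $p<\infty$ and $y\in(0,\infty)$, then jointly with (i),
\[
\hQ^r_\cdot(y)\convdist\int_0^y\frac{\tW_\cdot(a)}{a^2}\,da+\frac{\tW_\cdot(y)}{y}.
\]
\end{itemize}
\end{thm}

The limit in (iii) is the mass of $[0,y]$ under the RCBM measure valued process of \cite{JPP}. Theorem \ref{thm:limit} is proved in Section \ref{sec:pf-limit}.

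\subsection{The Stationary Behavior}

\begin{thm}\label{thm:stat}
Suppose that $k=1$, that (A1)--(A3) hold, and that in each system the numbers of arrivals per slot form a stationary sequence with mean $\lambda_r$. For large $r$, $Q_t^G$ converges in distribution as $t\to\infty$ to a random variable $Q_*^r$. As $r\to\infty$,
\[
\frac{c_r}{r}Q_*^r\convdist\tZ_*
\qquad\text{and}\qquad
\frac{c_r}{r}\E[Q_*^r]\to\E[\tZ_*]=\frac{\sigma^2}{2}\int_0^\infty\frac{da}{a^2\mu(a)}.
\]
Moreover, for $\theta\ge0$,
\begin{equation}\label{eq:LT}
\E\big[e^{-\theta\tZ_*}\big]
=\exp\left\{-\int_\kappa^\infty\left(\frac1s-\frac1{\sqrt{s^2+2\sigma^2\theta\varphi(s)}}\right)ds\right\},
\end{equation}
where $\varphi(s)=\frac{p}{p+1}\lambda^{-1/p}(s-\kappa)^{1+1/p}$ if $p<\infty$, and $\varphi(s)=s-\kappa$ if $p=\infty$.
\end{thm}

The proof is in Section \ref{sec:pf-stat}. Formula \eqref{eq:LT} follows from Groeneboom's description \cite{Gro} of the concave majorant of Brownian motion.

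\begin{rem}
By \eqref{eq:LT}, $\operatorname{Var}(\tZ_*)=3\sigma^4\int_\kappa^\infty\varphi(s)^2s^{-5}\,ds$, which equals $\sigma^4/(3\kappa\lambda)$ when $p=2$. This agrees with \cite[Corollary 4.3]{JPP} once the factor $p^2+2p+2$ there is replaced by $p^2+2p$. The difference comes from the term $\tilde\lambda a^{-p}/(p+1)$, whose sign changes in one step of \cite[Section 5.4]{JPP}.
\end{rem}

\section{Application to Unknown and Estimated Job Sizes}\label{sec:app}

In this section the jobs are i.i.d.\ and $\P(S>x)$ is regularly varying with index $-p-1$, where $1<p<\infty$. We compare the Gittins policy with SRPT, run with the same servers, arrivals and sizes. Define
\begin{equation}\label{def:U}
U(a):=\E\Big[\sup_{0\le\tau\le S}\E_{Y_0}[S-\tau-a;\ \tau<S]\Big].
\end{equation}
This is the value of being allowed to discard a job's unfinished work for a fee $a$. It is at most $U_0(a):=\E[(S-a)^+]$, with equality when sizes are known.

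\begin{thm}\label{thm:price}
Suppose that (A1) and (A2) hold and that $U(a)/U_0(a)\to\vartheta>0$ as $a\to\infty$. Then (A3) holds with exponent $p$, and for every $T>0$,
\[
\frac{c_r}{r}\max_{t\le r^2T}\big|Q_t^G-\vartheta^{-1/p}\,Q_t^{\mathrm{SRPT}}\big|\to0\quad\text{in probability}.
\]
\end{thm}

So the missing information multiplies the whole queue length path by $\vartheta^{-1/p}$. By Theorem \ref{thm:limit}(ii), no policy with the same information does better. We compute the constant in two cases.

\begin{cor}\label{cor:examples}
Suppose that (A1) and (A2) hold. The conclusion of Theorem \ref{thm:price} holds in each of the following settings.
\begin{itemize}
\item[(i)] The scheduler observes only attained service. Here $\vartheta^{-1/p}=(p+1)^{1+1/p}$.
\item[(ii)] The size is $S=\lceil H\zeta\rceil$, where $H$ and $\zeta$ are independent and positive, $\P(H>x)$ is regularly varying with index $-p-1$, and $\E[\zeta^q]<\infty$ for some $q>p+1$. The scheduler observes the estimate $H$ and the attained service. Here
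\[
\vartheta=\frac{p(p+1)}{\E[\zeta^{p+1}]}\int_0^\infty g(b)\,b^{p-1}\,db,
\qquad
g(b):=\sup_{x\ge0}\E[\zeta-x-b;\ \zeta>x].
\]
\end{itemize}
\end{cor}

The constant in (i) was found by Kamphorst and Zwart \cite{KZ} as the limiting ratio of the mean response times under foreground-background scheduling and SRPT, in the M/G/1 queue with Pareto sizes.

In (ii), suppose that $\E[\zeta-x\mid\zeta>x]\le\E[\zeta]$ whenever $x\ge0$ and $\P(\zeta>x)>0$. Then $g(b)=(\E[\zeta]-b)^+$, and so
\[
\vartheta^{-1/p}=\left(\frac{\E[\zeta^{p+1}]}{(\E[\zeta])^{p+1}}\right)^{1/p}.
\]
For instance, with exponential errors and $p=2$, the best achievable queue is asymptotically $\sqrt6$ times the SRPT queue. The results of this section are proved in Section \ref{sec:pf-price}.

\section{Proofs}\label{sec:proofs}

\subsection{Estimates for a Single Job}\label{sec:pf-job}

For $x\in\cY\cup\{\dagger\}$ and $a\in(0,\infty)$, let
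\[
\Gamma(x,a):=\inf_{0\le\tau\le S}\E_x\big[\tau+a1_{\{\tau<S\}}\big].
\]
This function is concave in $a$, and $0\le\Gamma(x,a)\le a\wedge\E_x[S]$. By the theory of optimal stopping \cite{Shi}, it is measurable in $x$ and satisfies the Bellman equation
\[
\Gamma(x,a)=a\wedge\Gamma_1(x,a),\qquad \Gamma_1(x,a):=1+\E_x[\Gamma(Y_1,a)],\qquad x\in\cY.
\]
Moreover, $\Gamma_1(x,a)$ is the same infimum taken over $1\le\tau\le S$. Define
\begin{equation}\label{def:xi}
\xi:=\int_0^\infty\frac{\tau_a}{a^2}\,da=\sum_{j<S}\frac1{\max_{l\le j}R(Y_l)}.
\end{equation}
The second equality holds because $\tau_a$ counts the $j<S$ with $\max_{l\le j}R(Y_l)\le a$. The running maximum of the rank corresponds to the prevailing charge of Weber \cite{Weber}. The next lemma is the identity of \cite{SGH20}. We include its proof because we need the intermediate formulas.

\begin{lem}\label{lem:wine}
For $x\in\cY\cup\{\dagger\}$ and $0<a<b<\infty$,
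\begin{equation}\label{eq:wine}
\Gamma(x,a)=\E_x[\tau_a]+a\,\P_x(\tau_a<S),
\qquad
\int_a^b\frac{\E_x[\tau_u]}{u^2}\,du=\frac{\Gamma(x,a)}a-\frac{\Gamma(x,b)}b.
\end{equation}
For $x\in\cY$, we have $\Gamma_1(x,R(x))=R(x)$ and $\E_x[\xi]=1$.
\end{lem}

\begin{proof}
The case $x=\dagger$ is trivial, so let $x\in\cY$. The function
\[
\Gamma_1(x,a)-a=\inf_{1\le\tau\le S}\big(\E_x[\tau]-a\,\P_x(\tau=S)\big)
\]
is continuous in $a$. By \eqref{def:rank}, it is nonnegative for $a\le R(x)$ and negative for $a>R(x)$. Hence $R$ is measurable and $\Gamma_1(x,R(x))=R(x)$. Also, $\Gamma(x,a)=\Gamma_1(x,a)$ if $R(x)\le a$, and $\Gamma(x,a)=a$ otherwise. It follows that $(j\wedge\tau_a)+\Gamma(Y_{j\wedge\tau_a},a)$ is a martingale. It is dominated by $S+a$, and letting $j\to\infty$ gives the first formula in \eqref{eq:wine}.

The line $b\mapsto\E_x[\tau_a]+b\,\P_x(\tau_a<S)$ lies above $\Gamma(x,\cdot)$ and touches it at $a$. Thus $\partial_a\Gamma(x,a)=\P_x(\tau_a<S)$ for almost every $a$. For such $a$, the derivative of $\Gamma(x,a)/a$ is $-\E_x[\tau_a]/a^2$, which gives the second formula. Finally, $\Gamma(x,a)/a$ equals $1$ for $a<1$ and tends to $0$ as $a\to\infty$. So $\E_x[\xi]=1$.
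\end{proof}

\begin{lem}\label{lem:moments}
For $x\in\cY$, $a\in(0,\infty)$ and $m\in\N$,
\[
\E_x[\xi^m]\le m!\qquad\text{and}\qquad\E_x[\tau_a^m]\le m!\,a^m.
\]
If $m\ge2$, then also $\E_x[\tau_a^m]\le m!\,a^{m-2}\,\E_x[S^2]$.
\end{lem}

\begin{proof}
We use the moment argument of Khas'minskii \cite{Kh}. Let $(w_j)$ be nonnegative and adapted, with $\E_x[\sum_{l\ge j}w_l\mid Y_0,\dots,Y_j]\le b$ for all $j$. We have
\[
\Big(\sum_jw_j\Big)^m\le m!\sum_{j_1\le\dots\le j_m}w_{j_1}\cdots w_{j_m}.
\]
Take expectations and condition at time $j_{m-1}$. This removes the sum over $j_m$ at the cost of a factor $b$. Repeating the step gives the bound $m!\,b^m$. Stopping with two indices left gives the bound $m!\,b^{m-2}\E_x[(\sum_jw_j)^2]$.

For $\xi$, let $w_j$ be the summands in \eqref{def:xi}, with $w_j=0$ for $j\ge S$. Restarting the running maximum at time $j$ can only increase the summands. So $\sum_{l\ge j}w_l$ is at most the value of $\xi$ for the shifted chain $(Y_{j+l},l\ge0)$, and Lemma \ref{lem:wine} allows $b=1$.

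For $\tau_a$, let $w_j=1_{\{j<\tau_a\}}$. By \eqref{eq:wine}, $\E_y[\tau_a]\le\Gamma(y,a)\le a$ for every state $y$. So we may take $b=a$.
\end{proof}

When a job of rank greater than $a$ is served, its rank may fall to $a$ or below. The next lemma bounds the work created in this way at high levels. Let $\tau_a'$ be the value of $\tau_a$ for the shifted chain $(Y_{1+j},j\ge0)$.

\begin{lem}\label{lem:high}
For $x\in\cY$ and $L\ge1$,
\[
\E_x\left[\int_L^\infty1_{\{R(x)>a\}}\frac{\tau_a'}{a^2}\,da\right]\le\frac1L.
\]
\end{lem}

\begin{proof}
We may assume that $b:=R(x)>L$. By the Markov property and Lemma \ref{lem:wine}, the left side equals
\[
\frac{\E_x[\Gamma(Y_1,L)]}{L}-\frac{\E_x[\Gamma(Y_1,b)]}{b}
\le1-\frac{\Gamma_1(x,b)-1}{b}=\frac1b<\frac1L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:path} and \ref{thm:mean} and Corollary \ref{cor:ratio}}\label{sec:pf-path}

Fix a policy $\pi$. If job $i$ has received $n$ units of service by the end of slot $t$, call $(Y^i_{n+j},j\ge0)$ its \emph{future} at time $t$. We will use the following fact repeatedly.
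\begin{equation}\label{eq:future}
\text{Given $\cG_t^\pi$, the futures are independent chains started from the current states.}
\end{equation}
It holds at $t=0$ by assumption. It passes from $t$ to $t+1$ by the Markov property, since slot $t+1$ reveals only the first steps of a $\cG_t^\pi$-measurable set of futures.

The \emph{$a$-work} of a job is the value of $\tau_a$ for its future. It is positive exactly when the job is unfinished and has rank at most $a$. Let $W_t^\pi(a)$ be the total $a$-work of the jobs present at the end of slot $t$, and let
\[
Z_t^\pi:=\int_0^\infty\frac{W_t^\pi(a)}{a^2}\,da.
\]

\begin{lem}\label{lem:conc}
For every policy $\pi$ and all $t$ and $a$, we have $W_t^\pi(a)\ge W_t(a)$, and hence $Z_t^\pi\ge Z_t$. Given $\cG_t^\pi$, the variable $Z_t^\pi$ has mean $Q_t^\pi$ and variance at most $Q_t^\pi$. For $x>0$,
\[
\P\big(Z_t^\pi>Q_t^\pi+\sqrt{2xQ_t^\pi}+x\big)\le e^{-x}
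\qquad\text{and}\qquad
\P\big(Z_t^\pi<Q_t^\pi-2\sqrt{xQ_t^\pi}\big)\le e^{-x}.
\]
\end{lem}

\begin{proof}
Serving a job of rank at most $a$ reduces its $a$-work by exactly one. Any other job has no $a$-work to lose. So $W_t^\pi(a)\ge(W_{t-1}^\pi(a)+A_t(a)-k)^+$, and the first claim follows by induction.

By \eqref{eq:future}, $Z_t^\pi$ is conditionally a sum of $Q_t^\pi$ independent variables, each distributed as $\xi$ for some starting state in $\cY$. Lemmas \ref{lem:wine} and \ref{lem:moments} give the mean and the variance bound. They also give, for every starting state,
\[
\log\E\big[e^{\theta(\xi-1)}\big]\le-\theta-\log(1-\theta)\le\frac{\theta^2}{2(1-\theta)},\qquad0\le\theta<1,
\]
and $\E[e^{-\theta(\xi-1)}]\le e^\theta(1-\theta+\theta^2)\le e^{\theta^2}$ for $\theta\ge0$. The two tail bounds are the corresponding Chernoff bounds; see \cite[Sections 2.3 and 2.4]{BLM}.
\end{proof}

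We next bound $W_t^G(a)$ from above. Consider the jobs that $G$ serves in slot $s$. Let $D_s(a)$ be their total $a$-work at the end of that slot. Let $J_s(a)$ be the part of $D_s(a)$ due to jobs whose rank exceeded $a$ at the start of the slot. Set $D_T^*(a):=\max_{1\le s\le T}D_s(a)$.

Lemma \ref{lem:moments} gives $\E_x[e^{\tau_a/(2a)}]\le2$. Together with \eqref{eq:future} and Lemma \ref{lem:high}, this yields
\begin{equation}\label{eq:DJ}
\E\big[e^{D_T^*(a)/(2a)}\big]\le2^kT
\qquad\text{and}\qquad
\E\left[\sum_{s\le T}\int_L^\infty\frac{J_s(a)}{a^2}\,da\right]\le\frac{kT}{L},\quad L\ge1.
\end{equation}

\begin{lem}\label{lem:compare}
For $t\le T$ and $a\in(0,\infty)$,
\[
W_t^G(a)-W_t(a)\le D_T^*(a)\wedge\Big(kT+\sum_{s\le T}J_s(a)\Big).
\]
If $k=1$, then also $W_t^G(a)-W_t(a)\le\sum_{s\le t}J_s(a)$.
\end{lem}

\begin{proof}
Let $s\le t$ be the last slot in which $G$ serves fewer than $k$ jobs of rank at most $a$, with $s=0$ if there is none. Then, by \eqref{def:W},
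\[
W_t^G(a)=W_s^G(a)+\sum_{s<u\le t}\big(A_u(a)-k\big)\le W_s^G(a)+W_t(a).
\]
If $s=0$, then $W_s^G(a)=0$. Otherwise $G$ serves every job of rank at most $a$ in slot $s$, so the unserved jobs have no $a$-work. Hence $W_s^G(a)=D_s(a)$. When $k=1$, this equals $J_s(a)$. The remaining bound follows from
\[
W_t^G(a)\le\sum_{u\le t}\big(A_u(a)+J_u(a)\big)
\qquad\text{and}\qquad
W_t(a)\ge\sum_{u\le t}A_u(a)-kt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Let $L=e^\ell=4kT/\delta$. Apply Jensen's inequality for the probability measure $da/(\ell a)$ on $[1,L]$. By \eqref{eq:DJ},
\[
\E\left[\exp\left(\frac1{2\ell}\int_1^L\frac{D_T^*(a)}{a^2}\,da\right)\right]\le2^kT.
\]
So the integral exceeds $2\ell(k+\ell)$ with probability at most $2^kTe^{-k-\ell}\le\delta/4$. By \eqref{eq:DJ} and Markov's inequality, $\sum_{s\le T}\int_L^\infty J_s(a)a^{-2}\,da$ exceeds $1$ with probability at most $\delta/4$.

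Now use the two bounds in Lemma \ref{lem:compare}, the first on $[1,L]$ and the second on $(L,\infty)$. Note that $\ell\ge\log4>1$. With probability at least $1-\delta/2$, we obtain
\begin{equation}\label{eq:gap}
0\le Z_t^G-Z_t\le2\ell(k+\ell)+1+\frac{kT}L\le3\ell(k+\ell)=:\Delta\qquad\text{for all }t\le T.
\end{equation}
By Lemma \ref{lem:conc} with $x=\ell$ and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:twosided}
Z_t\le Q_t^\pi+\sqrt{2\ell Q_t^\pi}+\ell
\quad\text{and}\quad
Z_t^G\ge Q_t^G-2\sqrt{\ell Q_t^G}\qquad\text{for all }t\le T.
\end{equation}
Taking $\pi=G$ in \eqref{eq:twosided} and using \eqref{eq:gap} proves (ii).

For (i), suppose that \eqref{eq:gap} and \eqref{eq:twosided} hold. Write $n=Q_t^\pi$ and $d=Q_t^G-n$, and assume that $d>0$. Then
\[
d\le2\sqrt{\ell(n+d)}+\sqrt{2\ell n}+\ell+\Delta
\le(2+\sqrt2)\sqrt{\ell n}+\frac d2+3\ell+\Delta.
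\]
Therefore $d\le7\sqrt{\ell n}+6\ell+2\Delta\le7\sqrt{\ell n}+9\ell(k+\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
We first show that
\begin{equation}\label{eq:onejob}
\E\big[W_t^G(a)-W_t(a)\big]\le a,\qquad a\in(0,\infty).
\end{equation}
The slot $s$ in the proof of Lemma \ref{lem:compare} is not a stopping time, so we use an auxiliary policy. Fix $a$. Call an unfinished job \emph{fresh} if all the states that it has occupied, including the present one, have rank at most $a$. Let $G'$ serve the earliest fresh job if there is one, and otherwise follow the Gittins rule. Both $G$ and $G'$ serve a job of rank at most $a$ whenever one is present.

For each job that has arrived, let $\nu_i$ be its attained service plus its $a$-work. We claim that the vector $(\nu_i)$ and the total $a$-work agree under $G$ and $G'$ at all times. Suppose that they agree at the start of a slot, after its arrivals. If the total $a$-work is positive, both policies reduce it by one and leave $(\nu_i)$ unchanged. If it is zero, each job has attained service $\nu_i$ under both policies. The two systems are then in the same state with no fresh job, so they make the same decision. This proves the claim by induction, and hence $W_t^G(a)=W_t^{G'}(a)$.

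Under $G'$, the total $a$-work of fresh jobs obeys the recursion \eqref{def:W}, so it equals $W_t(a)$. A job of rank greater than $a$ is served only when no job has rank at most $a$. Hence at most one job that is not fresh has positive $a$-work, and its identity is $\cG_t^{G'}$-measurable. By \eqref{eq:future} and Lemma \ref{lem:moments}, its expected $a$-work is at most $a$. This proves \eqref{eq:onejob}.

Let $L\ge1$, and use \eqref{eq:onejob} on $[1,L]$. On $(L,\infty)$, use either $W_t^G(a)\le V_t$, or Lemma \ref{lem:compare} and \eqref{eq:DJ}. This gives $\E[Z_t^G-Z_t]\le\log L+(t\wedge\E[V_t])/L$. With $L=\max(1,t\wedge\E[V_t])$, we get
\begin{equation}\label{eq:meangap}
\E[Z_t^G-Z_t]\le1+\log^+\big(t\wedge\E[V_t]\big).
\end{equation}
The theorem follows, since $\E[Q_t^G]=\E[Z_t^G]$ and $\E[Z_t]\le\E[Z_t^\pi]=\E[Q_t^\pi]$ by Lemma \ref{lem:conc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
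By Lemma \ref{lem:conc} with $a=\infty$ and H\"older's inequality, for $t\le T$,
\[
V_t\le W_t^\pi(\infty)\le(Q_t^\pi)^{1-1/q}\Big(\sum_{i\le N_T}(S^i)^q\Big)^{1/q}.
\]
The sum has mean $O(T)$, and $q>2$. So there is $\gamma>0$ such that, with probability tending to one, $Q_t^\pi\ge T^\gamma$ at all $t\le T$ with $V_t\ge\eta\sqrt T$. Now apply Theorem \ref{thm:path}(i) with $\delta=1/T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{sec:pf-limit}

Here and in Section \ref{sec:pf-stat}, $r$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $r$, $a$ or $y$. Define the drift
\[
d_r(a):=k-\lambda_r\E[\tau_a]=(k-\lambda_r\E[S])+\lambda_r\eps(a).
\]
By (A1), it lies between two constant multiples of $r^{-1}+\eps(a)$. Fix $p'\in(1,p)$.

\begin{lem}\label{lem:rv}
We have $r\eps(c_ry)\to y^{-p}$ for all $y>0$, except possibly for $y=1$ when $p=\infty$. Moreover, $\eps(a)\le Ca^{-p'}$ for $a\ge1$, $c_r\le Cr^{1/p'}$, and
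\begin{equation}\label{eq:potter}
r\eps(c_ry)\ge c\,y^{-p'}\qquad\text{for }1/c_r\le y<1.
\end{equation}
\end{lem}

\begin{proof}
The function $\eps$ is nonincreasing and right continuous, and it tends to zero. So $\eps(c_r)\le1/r<\eps(b)$ for all $b<c_r$.

If $\eps$ vanishes eventually, then $c_r$ converges to $\inf\{a:\eps(a)=0\}\in[1,\infty)$, and all the claims follow directly.

Otherwise $c_r\to\infty$, and for every $z\in(0,1)$,
\[
\frac{\eps(c_ry)}{\eps(c_rz)}\le r\eps(c_ry)\le\frac{\eps(c_ry)}{\eps(c_r)}.
\]
Letting $r\to\infty$ and then $z\uparrow1$ gives the limit. By (A3), $\eps(a)\ge2^{p'}\eps(2a)$ for large $a$. Iterating gives $\eps(a)\ge c(b/a)^{p'}\eps(b)$ for $1\le a\le b$. The case $a=1$ yields the bounds on $\eps$ and $c_r$. Taking $a=c_ry$ and $b\uparrow c_r$ yields \eqref{eq:potter}.
\end{proof}

The next estimate controls the integral in \eqref{def:Z} at small levels, uniformly in time.

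\begin{lem}\label{lem:chain}
Fix $T>0$ and an integer $m\ge3$. For $a\in[1,\infty)$,
\[
\frac1r\,\E\Big[\max_{t\le r^2T}W_t(a)\Big]\le C\big(rd_r(a)\big)^{-1+2/m}+Car^{-1+2/m}.
\]
\end{lem}

\begin{proof}
For an interval $I$ of slots, let $N(I)$ be its number of arrivals, and let
\[
\Sigma_I:=\sum_{u\in I}\big(A_u(a)-\lambda_r\E[\tau_a]\big)
=\sum_{i\text{ arriving in }I}\big(\tau_a^i-\E[\tau_a]\big)+\E[\tau_a]\big(N(I)-\lambda_r|I|\big).
\]
By Rosenthal's inequality and the last bound in Lemma \ref{lem:moments}, a sum of $n$ centered copies of $\tau_a$ has $L^{2m}$ norm at most
\[
C\big(\sqrt n+(na^{2m-2})^{1/(2m)}\big)\le C(\sqrt n+a).
\]
Conditioning on the arrivals and using (A2) gives $\|\Sigma_I^+\|_{2m}\le C(\sqrt{|I|}+a)$.

Put $d=d_r(a)$. For $b>0$ we have $(x-b)^+\le x^+\wedge\big((x^+)^2/b\big)$. Therefore
\[
\big\|(\Sigma_I-d|I|)^+\big\|_m\le
\begin{cases}
Ca,&|I|\le a^2,\\
C\big(\sqrt{|I|}\wedge d^{-1}\big),&|I|>a^2.
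\end{cases}
\]
By \eqref{def:W}, $\max_{t\le r^2T}W_t(a)$ is the maximum of $(\Sigma_I-d|I|)^+$ over intervals $I\subset(0,r^2T]$. Each such interval is a disjoint union of dyadic intervals $(i2^j,(i+1)2^j]$, with at most two of each length. There are at most $r^2T2^{-j}$ dyadic intervals of length $2^j$ in $(0,r^2T]$. Bounding each maximum by an $\ell^m$ norm, we get
\[
\E\Big[\max_{t\le r^2T}W_t(a)\Big]
\le C\sum_{j\ge0}(r^22^{-j})^{1/m}\big(a+(2^{j/2}\wedge d^{-1})\big)
\le Cr^{2/m}\big(a+d^{-1+2/m}\big).
\]
The last step splits the sum at $2^j=d^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix $T>0$. Define
\[
\hW_t^r(y):=\frac1rW_{\lfloor r^2t\rfloor}(c_ry),
\qquad
\hZ_t^r:=\frac{c_r}rZ_{\lfloor r^2t\rfloor}=\int_0^\infty\frac{\hW_t^r(y)}{y^2}\,dy.
\]
By (A1), Donsker's theorem and a random time change, $\hX^r\convdist X$. We first prove that $(\hX^r,\hZ^r)\convdist(X,\tZ)$.

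Choose $m$ so large that $\beta:=p'(1-2/m)>1$. By Lemma \ref{lem:rv}, $c_rr^{-1+2/m}$ is then bounded by a constant times a negative power of $r$. We have $\hW^r(y)=0$ for $y<1/c_r$. For $1/c_r\le y<1$, Lemmas \ref{lem:rv} and \ref{lem:chain} give
\begin{equation}\label{eq:smally}
\E\big[|\hW^r(y)|_T\big]\le C\big(r\eps(c_ry)\big)^{-1+2/m}+Cyc_rr^{-1+2/m}\le Cy^\beta+Cyc_rr^{-1+2/m}.
\end{equation}
Consequently, for $\eta\in(0,1)$,
\begin{equation}\label{eq:smallint}
\limsup_{r\to\infty}\E\left[\int_0^\eta\frac{|\hW^r(y)|_T}{y^2}\,dy\right]\le C\eta^{\beta-1}.
\end{equation}

Let $\Psi_y[f]$ be the reflection of $t\mapsto f(t)-\lambda y^{-p}t$, with $\Psi_y[f]=0$ if $y^{-p}=\infty$. Thus $\tW(y)=\Psi_y[X]$. We claim that, for every $y$ at which the limit in Lemma \ref{lem:rv} holds,
\begin{equation}\label{eq:fixedy}
\big|\hW^r(y)-\Psi_y[\hX^r]\big|_T\to0\quad\text{in probability}.
\end{equation}
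If $y^{-p}=\infty$, this follows from the first inequality in \eqref{eq:smally}. Otherwise, note that $\hW^r(y)$ is the reflection of
\[
\hX_t^r-\frac1r\sum_{i\le N_{\lfloor r^2t\rfloor}}\big(S^i-\tau^i_{c_ry}\big).
\]
The summands have mean $(y^{-p}+o(1))/r$. They are dominated by $S^i$ and tend to zero in probability, so their second moment tends to zero. By Kolmogorov's inequality and (A1), the subtracted term converges to $\lambda y^{-p}t$ in probability, uniformly on $[0,T]$. This proves \eqref{eq:fixedy}.

Both processes in \eqref{eq:fixedy} are bounded on $[0,T]$ by $2|\hX^r|_T$, which is tight. So, by bounded convergence, the integral of \eqref{eq:fixedy} against $y^{-2}\,dy$ over $[\eta,\infty)$ tends to zero in probability. The map $f\mapsto\int_\eta^\infty\Psi_y[f]y^{-2}\,dy$ is Lipschitz. Hence, jointly with $\hX^r\convdist X$,
\[
\int_\eta^\infty\frac{\hW^r(y)}{y^2}\,dy\convdist\int_\eta^\infty\frac{\tW(y)}{y^2}\,dy.
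\]
By \eqref{eq:smally}, \eqref{eq:fixedy} and Fatou's lemma, $\E[|\tW(y)|_T]\le Cy^\beta$ for $y<1$. So the right side converges to $\tZ$ as $\eta\downarrow0$, almost surely and uniformly on $[0,T]$. In particular, $\tZ$ is continuous. With \eqref{eq:smallint}, this proves $(\hX^r,\hZ^r)\convdist(X,\tZ)$.

Now apply Theorem \ref{thm:path} with horizon $n=\lceil r^2T\rceil$ and $\delta=1/r$. Then $\ell=O(\log r)$, whereas $r/c_r\ge cr^{1-1/p'}$. Part (ii) of that theorem first gives $Q_t^G\le2Z_t+C\ell^2$, so $|\hQ^r|_T$ is tight. It then gives $|\hQ^r-\hZ^r|_T\to0$ in probability. This proves (i).

For (ii), only times with $Q_t^{\pi_r}\le Q_t^G$ matter. At those times, Theorem \ref{thm:path}(i) bounds the difference by $7\sqrt{\ell Q_t^G}+9\ell(k+\ell)$. This is $o(r/c_r)$ in probability, uniformly in $t\le n$.

For (iii), let $a=c_ry$. By \eqref{eq:wine}, the variable
\[
1_{\{\tau_a=S\}}-\int_0^a\frac{\tau_b}{b^2}\,db-\frac{\tau_a}a
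\]
has mean zero from every starting state in $\cY$. Its absolute value is at most $1+\xi$. Sum this variable over the futures of the jobs present under $G$. By \eqref{eq:future}, Lemma \ref{lem:moments} and Bernstein's inequality, with probability tending to one the sum has absolute value at most $C(\sqrt{\ell Q_t^G}+\ell)$ for all $t\le n$. In addition, by Lemmas \ref{lem:conc} and \ref{lem:compare},
\[
0\le\int_0^a\frac{W_t^G(b)-W_t(b)}{b^2}\,db+\frac{W_t^G(a)-W_t(a)}a\le Z_t^G-Z_t+\frac{D_n^*(a)}a.
\]
By \eqref{eq:gap} and \eqref{eq:DJ}, the right side is $O(\ell^2)$ in probability, uniformly in $t\le n$. Thus $\hQ^r(y)$ differs from $\int_0^y\hW^r(b)b^{-2}\,db+\hW^r(y)/y$ by a uniformly negligible amount. The latter process converges as claimed, by \eqref{eq:smallint}, \eqref{eq:fixedy} and the argument above.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}\label{sec:pf-stat}

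Extend the stationary input to all integer slots, and define
\[
W_t^*(a):=\sup_{n\ge0}\sum_{t-n<u\le t}\big(A_u(a)-1\big),\qquad V_t^*:=W_t^*(\infty).
\]
These processes are stationary. They dominate the corresponding processes started from zero at any finite time.

\begin{lem}\label{lem:statmom}
We have $\E[V_0^*]\le Cr$, and $\|W_0^*(a)\|_2\le C/d_r(a)$ for $1\le a\le r$.
\end{lem}

\begin{proof}
Let $a\in[1,\infty]$. Put $d=d_r(a)\le1$, $h=d/(2\lambda_r)$ and $b=\E[\tau_a]+h\le C$. Number the jobs backward from slot $0$, and let $N(n)$ count the arrivals in $(-n,0]$. Then $W_0^*(a)\le M_1+M_2$, where
\[
M_1:=\sup_{n\ge0}\sum_{i\le n}\big(\tau_a^i-\E[\tau_a]-h\big),
\qquad
M_2:=\sup_{n\ge0}\Big(b\big(N(n)-\lambda_rn\big)-\frac{dn}2\Big).
\]

By Kingman's bound \cite{Asm}, the supremum of a random walk whose steps have mean $-h$ and variance $v$ has mean at most $v/(2h)$. So $\E[M_1]\le C/d$. If $a\le r$, then $ad\le C$ by Lemma \ref{lem:rv}. In that case
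\[
\theta:=\frac1{2a}\wedge\frac h{2\E[S^2]}\ge cd.
\]
By Lemma \ref{lem:moments},
\[
\E[e^{\theta\tau_a}]\le1+\theta\E[\tau_a]+2\theta^2\E[S^2]\le e^{\theta(\E[\tau_a]+h)}.
\]
The maximal inequality for supermartingales gives $\P(M_1>x)\le e^{-\theta x}$. Hence $\|M_1\|_2\le C/d$ when $a\le r$.

For $M_2$, let $F_j:=\max_{0\le n\le2^j}(N(n)-\lambda_rn)$. The binary expansion of $n$ splits $(-n,0]$ into dyadic intervals of distinct lengths. So (A2) gives
\[
\|F_j\|_6\le C\sum_{i=0}^j2^{(j-i)/6}2^{i/2}\le C2^{j/2}.
\]
Choose $j_0\ge0$ with $d^{-2}\le2^{j_0}<2d^{-2}$. Then
\[
M_2\le bF_{j_0}+\sum_{j>j_0}\big(bF_j-d2^{j-2}\big)^+.
\]
Using $(x-z)^+\le x^3/z^2$ for $x\ge0$ and $z>0$, we obtain
\[
\|M_2\|_2\le C2^{j_0/2}+Cd^{-2}\sum_{j>j_0}2^{-j/2}\le C/d.
\]
Since $d_r(\infty)\ge c/r$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
For every $t$, $Q_t^G$ has the law of the queue length at time $0$ in the system started empty at time $-t$. If $V^*$ vanishes somewhere in $[-n,0]$, then all these systems with $t\ge n$ are empty at that time, and so they agree at time $0$. If it does not, then
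\[
V_{-n}^*+\sum_{-n<u\le0}\big(A_u(\infty)-\lambda_r\E[S]\big)>n\,d_r(\infty).
\]
The positive part of the sum has mean at most $C\sqrt n$, by (A2) and $\E[S^2]<\infty$. By Lemma \ref{lem:statmom} and Markov's inequality, this event has probability at most $C(r^2/n+r/\sqrt n)$.

Hence $Q_t^G$ converges in total variation to some $Q_*^r$. For $T\ge1$, the total variation distance between $\hQ_T^r$ and $c_rQ_*^r/r$ is at most $C/\sqrt T$. By Theorem \ref{thm:limit}, $\hQ_T^r\convdist\tZ_T$. By time reversal, as in \cite{JPP}, $\tZ_T$ has the law of \eqref{def:Zstar} with the supremum restricted to $t\le T$. So $\tZ_T\convdist\tZ_*$ by monotone convergence. Letting $r\to\infty$ and then $T\to\infty$ proves that $c_rQ_*^r/r\convdist\tZ_*$.

For the means, write $Q_t^G\le Z_t'+e_t$, where
\[
Z_t':=\int_1^r\frac{W_t(a)}{a^2}\,da,
\qquad
e_t:=\frac{V_t}r+(Z_t^G-Z_t)+|Q_t^G-Z_t^G|.
\]
By Minkowski's inequality, Lemma \ref{lem:statmom} and \eqref{eq:potter},
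\[
\|Z_t'\|_2\le C\int_1^\infty\frac{da}{a^2d_r(a)}\le\frac{Cr}{c_r}\left(\int_0^1y^{p'-2}\,dy+1\right)\le\frac{Cr}{c_r}.
\]
With \eqref{eq:meangap} and $\E[V_t]\le Cr$, this gives $\E[Q_t^G]=\E[Z_t^G]\le Cr/c_r$. The variance bound in Lemma \ref{lem:conc} then gives
\[
\sup_t\E[e_t]\le C\big(\log r+\sqrt{r/c_r}\big)=o(r/c_r).
\]
So, by Fatou's lemma, for every $K>0$,
\[
\limsup_{r\to\infty}\E\Big[\Big(\frac{c_r}rQ_*^r-K\Big)^+\Big]\le\frac CK.
\]
Hence the means converge. The formula for $\E[\tZ_*]$ holds because $M_*(a)$ has mean $\sigma^2/(2\mu(a))$.

It remains to prove \eqref{eq:LT}. We use the following result of \cite{Gro}; see also \cite{PU}. The least concave majorant of $\sigma B$ on $[0,\infty)$ is continuous, starts at zero, and is piecewise linear on $(0,\infty)$. The pairs $(l,s)$ of lengths and slopes of its pieces form a Poisson process on $(0,\infty)^2$ with intensity
\[
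\frac{1}{\sigma\sqrt{2\pi l}}\exp\Big(-\frac{s^2l}{2\sigma^2}\Big)\,dl\,ds.
\]
Replacing $\sigma B$ by its concave majorant does not change $M_*(a)$. Therefore $M_*(a)=\sum l\,(s-\mu(a))^+$, where the sum is over the pieces. A direct integration gives $\int_0^\infty(s-\mu(a))^+a^{-2}\,da=\varphi(s)$ for $s>\kappa$. Thus
\[
\tZ_*=\sum_{s>\kappa}l\,\varphi(s).
\]
Now \eqref{eq:LT} follows from the exponential formula for Poisson processes and the identity $\int_0^\infty l^{-1/2}e^{-bl}\,dl=\sqrt{\pi/b}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price} and Corollary \ref{cor:examples}}\label{sec:pf-price}

By Karamata's theorem, $U_0(a)\sim a\,\P(S>a)/p$, which is regularly varying with index $-p$.

\begin{proof}[Proof of Theorem \ref{thm:price}]
We have $U(a)=\E[S]-\E[\Gamma(Y_0,a)]$. Put $\psi(a)=\P(\tau_a<S)$. By Lemma \ref{lem:wine}, $U(b)\ge\eps(a)-b\psi(a)$ for all $b>0$, with equality at $b=a$. Hence, for $y>1$,
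\[
\frac{U(a)-U(ya)}{y-1}\le a\psi(a)\le\frac{U(a/y)-U(a)}{1-1/y}.
\]
Divide by $U(a)$, and let $a\to\infty$ and then $y\downarrow1$. Since $U$ is regularly varying with index $-p$, this gives $a\psi(a)\sim pU(a)$. Thus
\[
\eps(a)=U(a)+a\psi(a)\sim(p+1)\vartheta\,U_0(a),
\]
and (A3) holds. The same argument applies to known sizes, with $\vartheta=1$. If $c_r^0$ is the scaling factor for known sizes, it follows that $c_r/c_r^0\to\vartheta^{1/p}$.

Apply Theorem \ref{thm:limit}(i) to both job models. They have the same process $\hX^r$, and their limits are the same function of $X$. The triple formed by $\hX^r$ and the two scaled queue lengths is tight. Every limit point has continuous paths and equal second and third coordinates. Hence
\[
\frac1r\max_{t\le r^2T}\big|c_rQ_t^G-c_r^0Q_t^{\mathrm{SRPT}}\big|\to0\quad\text{in probability}.
\]
Since $c_r^0/c_r\to\vartheta^{-1/p}$, the theorem follows.
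\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
In both cases, given the initial state, every stopping time $\tau\le S$ has the form $n\wedge S$ with $n\in\{0,1,\dots,\infty\}$.

For (i), we have $U(a)=\sup_nf_a(n)$, where $f_a(n)=U_0(n)-a\,\P(S>n)$. Since $U_0(n)\le C(n+1)\P(S>n)$, there is $x_0\in(0,1)$ such that $f_a(n)\le0$ for $n\le x_0a$ and large $a$. The uniform convergence theorem gives
\[
\frac{f_a(xa)}{U_0(a)}\to x^{-p}-px^{-p-1}\qquad\text{uniformly in }x\ge x_0.
\]
The limit is largest at $x=p+1$, where it equals $(p+1)^{-p-1}$. So $\vartheta=(p+1)^{-p-1}$.

For (ii), Breiman's lemma \cite{Breiman} gives $\P(S>a)\sim\E[\zeta^{p+1}]\,\P(H>a)$. For $y>0$ and $a>1$, we claim that
\begin{equation}\label{eq:round}
y\,g\Big(\frac{a+1}y\Big)\le\sup_n\E\big[\lceil y\zeta\rceil-n-a;\ y\zeta>n\big]\le y\,g\Big(\frac{a-1}y\Big).
\end{equation}
The upper bound follows from $\lceil y\zeta\rceil\le y\zeta+1$. For the lower bound, fix $x\ge0$ and take $n=\lceil yx\rceil$. Then $\lceil y\zeta\rceil-n-a\ge y(\zeta-x)-(a+1)$. The right side is negative on $\{yx<y\zeta\le n\}$, so including this event only lowers its expectation. This proves \eqref{eq:round}.

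Let $h(z):=zg(1/z)=\sup_{x\ge0}\E[z(\zeta-x)-1;\ \zeta>x]$. This function is convex and nondecreasing, and
\[
0\le h(z)\le\E[(z\zeta-1)^+]\le C(z\wedge z^q).
\]
By Potter's bounds, for any $\gamma>0$, all large $a$ and all $z>0$,
\[
\frac{\P(H>az)}{\P(H>a)}\le C\max\big(z^{-p-1-\gamma},z^{-p-1+\gamma}\big).
\]
For small $\gamma$, the right side is integrable with respect to $dh(z)$. Dominated convergence and integration by parts give
\[
\frac{\E[Hg(a/H)]}{a\,\P(H>a)}=\int_0^\infty\frac{\P(H>az)}{\P(H>a)}\,dh(z)
\to\int_0^\infty z^{-p-1}\,dh(z)=(p+1)\int_0^\infty g(b)b^{p-1}\,db.
\]
The limit is positive because $g(b)\ge(\E[\zeta]-b)^+$. By \eqref{eq:round}, $U(a)/(a\,\P(H>a))$ has the same limit. Finally, $U_0(a)\sim\E[\zeta^{p+1}]\,a\,\P(H>a)/p$, which gives the stated value of $\vartheta$.
\end{proof}

\end{document}
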